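# Mean delay master stability of weakly damped inertial oscillator networks with extended modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal decomposition behind delay master stability conditions generally fails when the oscillators differ. We show that, for weak damping and spatially extended modes, non-identical oscillators with constant processing delays can be placed on an undirected network so that synchrony is linearly stable whenever their *mean* damping is positive at the network frequencies. The required margins do not depend on network size. On large periodic lattices in the weak damping limit, the condition is also necessary, apart from the case of equality.

For weakly damped power grids with extended modes, damping $\alpha$ and delayed frequency feedback of gain $\gamma>\alpha$, two sharp thresholds follow. Any fraction above $(\gamma-\alpha)/2\gamma$ of well-placed undelayed nodes protects the grid against arbitrary constant delays at all other nodes. Without undelayed nodes, the delays $\tau,2\tau,\dots,n\tau$ can be assigned so that the grid is stable for every $\tau$, provided $\gamma<n\alpha$. Neither threshold can be improved on any undirected network, at any damping strength.

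---

***Introduction.*** Controllers in a power grid react with a time lag, and a lagged controller feeds energy into oscillations at some frequencies. Börner et al. [1] extended the master stability formalism [2] to this situation. For identical inertial oscillators with one common delay, they obtained exact stability conditions in terms of the Laplacian spectrum. In their examples the critical delay falls as the network grows, and they conjectured that stability windows at longer delays disappear on large heterogeneous graphs. As open problems they named non-identical oscillators, multiple delays, and combined phase and frequency delays.

Decentralized certificates handle non-identical devices by requiring each device to pass a test [3–5]. Master stability analysis has been extended to classes of heterogeneous delay-coupled networks [6], and heterogeneity is known to be able to improve stability [7]. The placement of damped among undamped nodes has also been studied [8]. For delayed frequency feedback, Schäfer et al. [9] found that averaging in time inside each controller removes resonances. To our knowledge, none of these works determines which mixtures of stabilizing and destabilizing devices a network of unbounded size can support.

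Here we answer this question for weakly damped lattices and, when stability is required at every latency, for weakly damped networks with extended modes. With a suitable placement, the network averages over its devices. A single scalar function then decides stability, even if every device type would destabilize the network on its own.

The proof has two ingredients. The first is a test on narrow frequency windows, familiar from the control of waves [10]; see also [11] on indefinite damping and relaxed placement problems. The second is a theorem of Kadison–Singer type [12], which balances the devices in all windows at once. We prove the version we need by the barrier method of [13–15] and claim no novelty for that method.

***Main application.*** Consider decentral smart grid control [1, 9] with an individual delay $\tau_i\ge0$ at each of $N$ nodes,

$$
\ddot\varphi_i=P_i-\alpha\dot\varphi_i-\gamma\dot\varphi_i(t-\tau_i)+\sum_jK_{ij}\sin(\varphi_j-\varphi_i). \tag{1}
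$$

Throughout, networks are connected and undirected. We fix a synchronous state $\varphi^*$ with $|\varphi_i^*-\varphi_j^*|<\pi/2$ on every line. It is *stable* if all characteristic roots have negative real part, except for a simple root at zero due to phase shifts. It is *unstable* if some root has positive real part.

Let $L$ be the Laplacian with weights $K_{ij}\cos(\varphi_i^*-\varphi_j^*)$. Write its eigenvalues as $\nu_k^2$, where $0=\nu_1<\nu_2\le\dots\le\nu_N$, and its orthonormal eigenvectors as $v_k$. The spectrum seen from node $i$ is the probability measure

$$
\rho_i(I)=\sum_{\nu_k\in I}v_k(i)^2 .
$$

We call node $i$ *$(\delta,w)$-extended* if $\rho_i(I)\le\delta$ for every interval $I$ of length $w$. Below, $w$ is a multiple of $\gamma$, so this hypothesis expresses both weak damping and the absence of localized modes. It holds on all large lattices once $\gamma$ is below a constant independent of $N$ (see *Networks*).

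**Theorem 1.** *In Eq. (1) let $\gamma>\alpha>0$, and put $p_*=(\gamma-\alpha)/2\gamma$.*

*(a) For every $p>p_*$ there are $\delta,C>0$, depending only on $p$ and $\gamma/\alpha$, with the following property. If all but at most $\delta N$ nodes are $(\delta,C\gamma)$-extended, then there is a set of at most $pN$ nodes such that the state is stable whenever $\tau_i=0$ on this set, whatever the other delays are.*

*(b) On every network, if fewer than $p_*N$ nodes are undelayed and the others have delay $\tau$, the state is unstable for all sufficiently large $\tau$.*

*(c) For every integer $n$ with $\gamma<n\alpha$ there are $\delta,C>0$, depending only on $n$ and $\gamma/\alpha$, with the following property. If all nodes are $(\delta,C\gamma)$-extended, then there are $k_i\in\{1,\dots,n\}$ such that the delays $\tau_i=k_i\tau$ give a stable state for every $\tau\ge0$.*

*(d) Let $\gamma>n\alpha$. On every network, and for all real $k_i>0$ taking at most $n$ distinct values, the delays $\tau_i=k_i\tau$ give an unstable state for all sufficiently large $\tau$.*

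The case $n=1$ of (d) is the known loss of stability for a long common delay [9]. For the ratio $\gamma/\alpha=2.5$ used in [1], the thresholds are 30% undelayed nodes, or three distinct delays. We deduce Theorem 1 after presenting the general result.

***Derivation.*** We now allow different inertias and both kinds of delay:

$$
\ddot\varphi_i+\int\dot\varphi_i(t-u)\,d\mu_i(u)=\beta_i\Big[P_i-\sum_jK_{ij}\sin\big(\varphi_i(t-T_i)-\varphi_j(t-T_i)\big)\Big]. \tag{2}
$$

The *device* at node $i$ consists of a phase delay $T_i\ge0$ and a finite real measure $\mu_i$ with compact support in $[0,\infty)$. The measure describes the damping and any number of frequency delays.

We absorb the inverse inertias $\beta_i>0$ by replacing $L$ with $\beta^{1/2}L\beta^{1/2}$, where $\beta=\operatorname{diag}(\beta_i)$. This matrix is still symmetric and positive semidefinite with a one-dimensional kernel. Linearizing and multiplying row $i$ by $e^{sT_i}$ shows that the characteristic roots are the zeros of $\det\Delta$, where

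$$
\Delta(s)=s^2+sH(s)+L,\qquad H=\operatorname{diag}(h_i),\qquad h_i(s)=\big(s+\hat\mu_i(s)\big)e^{sT_i}-s, \tag{3}
$$

and $\hat\mu_i(s)=\int e^{-su}d\mu_i(u)$. The number $\operatorname{Re}h_i(\mathrm i\omega)$ is the damping that device $i$ supplies at frequency $\omega$.

A device has *size at most $\Gamma$* if $\mu_i$ has total variation at most $\Gamma$ and $|h_i|\le\Gamma$ on the half-disc

$$
D=\{s:\operatorname{Re}s\ge0,\ |s|\le\nu_N+2\Gamma\}.
$$

For $T_i=0$ the first condition implies the second. We write $\chi=\sqrt{\delta\ln(8/\delta)}$.

**Theorem 2.** *Fix a network, $w>0$, $0<\delta\le1$, and proportions $p_1,\dots,p_n>0$ with sum one. Let $U$ be the set of $(\delta,w)$-extended nodes. There is a partition $U=V_1\cup\dots\cup V_n$, with $\big||V_a|-p_a|U|\big|\le7n\chi N$, that has the following property.*

*Let all devices have size at most $\Gamma$. Suppose that for each $\omega\ge0$ within distance $\Gamma$ of some $\nu_k$ there are numbers $r_a\in[-\Gamma,\Gamma]$ with*

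$$
\operatorname{Re}h_i(\mathrm i\omega)\ge r_a\ \ (i\in V_a),\qquad \sum_ap_ar_a\ge\kappa,\qquad \operatorname{Re}h_i(\mathrm i\omega)\ge\kappa\ \ (i\notin U). \tag{4}
$$

*Then the state is stable, provided*

$$
\frac\kappa\Gamma>14n\chi+\frac{16\,\Gamma}{w}. \tag{5}
$$

The proof is in Secs. I and II of the Supplemental Information (SI). The partition is chosen before the devices are known. Condition (5) involves neither $N$, nor the degrees, nor the width of the spectrum.

To obtain an exact criterion, call a sequence of networks *uniform* if there is a compactly supported probability measure $\rho$ without atoms such that

- $\max_i\sup_I|\rho_i(I)-\rho(I)|\to0$, where $I$ runs over intervals, and
- $\max_k\operatorname{dist}(\nu_k,\operatorname{supp}\rho\cup\{0\})\to0$.

Take $n$ device types $(\varepsilon\mu_a,\varepsilon T_a)$ in proportions $p_a>0$. The parameter $\varepsilon$ scales the gains and the phase delays, while the frequency delays stay fixed. Define the *mean delay master stability function*

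$$
\sigma(\omega)=\sum_{a=1}^np_a\Big[T_a\omega^2-\int\cos(\omega u)\,d\mu_a(u)\Big]. \tag{6}
$$

**Theorem 3.** *Consider a uniform sequence of networks.*

*(a) Suppose $\sigma<0$ on $\operatorname{supp}\rho\cup\{0\}$. For every $\zeta>0$ there are $\varepsilon_0>0$ and $N_0$ such that each network with $N\ge N_0$ has a placement, with proportions within $\zeta$ of $(p_a)$, that is stable for all $0<\varepsilon<\varepsilon_0$.*

*(b) Suppose $\sigma>0$ somewhere on $\operatorname{supp}\rho$. There are $\zeta,\varepsilon_0>0$ and $N_0$ such that, for $N\ge N_0$, every placement with proportions within $\zeta$ of $(p_a)$ is unstable for all $0<\varepsilon<\varepsilon_0$.*

The proof is in SI Sec. III. Since $\varepsilon_0$ is independent of $N$, the damping may far exceed the spacing of the $\nu_k$. Perturbation theory for individual modes does not reach this regime.

***Phase delay.*** The droop-controlled inverters of [1] have undelayed damping $\varepsilon\alpha$. With phase delays $\varepsilon T_a$, Eq. (6) becomes $\sigma(\omega)=\bar T\omega^2-\alpha$, where $\bar T=\sum_ap_aT_a$. Put $\lambda_\infty=(\max\operatorname{supp}\rho)^2$. On a uniform sequence, for large $N$ and small $\varepsilon$, a stable placement exists if

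$$
\bar T<\alpha/\lambda_\infty, \tag{7}
$$

and none exists if the inequality is strictly reversed.

For $n=1$ this is the weak damping limit of the condition in [1]. Thus the mean delay takes the place of the common delay. For example, if nine tenths of the inverters are undelayed, the remaining tenth can have almost ten times the critical delay.

***Frequency delay.*** We now prove Theorem 1. Here $h_i(s)=\alpha+\gamma e^{-s\tau_i}$, and all devices have size at most $\Gamma=\alpha+\gamma$.

*Proof of (a).* We may assume $p<1$. Put $p'=(p+p_*)/2$ and apply Theorem 2 with proportions $(p',1-p')$ and $w=C\gamma$. Make the nodes of $V_1$, and those outside $U$, undelayed. For arbitrary delays on $V_2$, condition (4) holds with

$$
r_1=\alpha+\gamma,\qquad r_2=\alpha-\gamma,\qquad \kappa=2\gamma(p'-p_*)>0 .
$$

Choose $C$ large and $\delta$ small so that (5) holds and $14\chi+\delta\le p-p'$. Then at most $pN$ nodes are undelayed. ∎

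*Proof of (c).* Take the Fejér weights $p_a=2(n+1-a)/(n(n+1))$, which also occur in delayed feedback control of maps [16]. They satisfy

$$
1+n\sum_{a=1}^np_a\cos ax=\frac1{n+1}\Big|\sum_{b=0}^ne^{\mathrm ibx}\Big|^2\ge0 .
$$

Set $k_i=a$ on $V_a$. For every $\tau$ and $\omega$, condition (4) holds with $r_a=\alpha+\gamma\cos(a\omega\tau)$ and $\kappa=\alpha-\gamma/n>0$. Choose $\delta$ and $w=C\gamma$ to satisfy (5). ∎

*Proof of (b) and (d).* For delays $\tau_i=k_i\tau$ with $k_i\ge0$, define

$$
\Psi(s,z)=s^{-1}\det\big(s^2+s\operatorname{diag}(\alpha+\gamma e^{-k_iz})+L\big). \tag{8}
$$

Since $\det L=0$, this is a monic polynomial in $s$. Lemma 2 (SI Sec. IV) shows that the state is unstable for all large $\tau$ if $\Psi(\cdot,\mathrm ix)$ has a root with positive real part for some real $x$.

The roots of $\Psi(\cdot,\mathrm ix)$ sum to $-\sum_i(\alpha+\gamma e^{-\mathrm ik_ix})$. It therefore suffices to find $x$ with

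$$
\alpha+\frac\gamma N\sum_i\cos k_ix<0. \tag{9}
$$

In (b) we have $k_i\in\{0,1\}$, and $x=\pi$ works. In (d), Lemma 3 (SI Sec. IV) shows that the infimum of the left side is at most $\alpha-\gamma/n<0$. ∎

***Networks.*** Consider the periodic lattice $(\mathbb Z/\ell\mathbb Z)^d$ with unit inertias and equal effective weights $K$. By symmetry, every $\rho_i$ equals the empirical distribution of the $\nu_k$. As $\ell\to\infty$, this converges weakly to the law $\rho$ of $\big(K\sum_{b=1}^d(2-2\cos x_b)\big)^{1/2}$, with independent uniform angles $x_b$. The limit has no atoms, so the convergence is uniform over intervals.

The support $[0,2\sqrt{dK}]$ contains all $\nu_k$. Lattices therefore form a uniform sequence, and Theorem 3 decides every case except $\max_{\operatorname{supp}\rho}\sigma=0$. The hypotheses of Theorem 1(a) and (c) hold for all large $\ell$ once $\gamma/\sqrt K$ is small enough.

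The same hypotheses hold on equally weighted regular graphs of fixed degree and large girth. There the moments of $L$ at each node approach those of the infinite regular tree, whose spectral measure has no atoms [17]. In a random regular graph this is true at all but $o(N)$ nodes with high probability, which suffices for Theorem 1(a).

Some hypothesis on the modes is needed. On a star with equal leaves, two leaves with the same delay support a mode obeying $s^2+s(\alpha+\gamma e^{-s\tau})+K=0$, regardless of the other nodes. By the argument of Lemma 2, this mode is unstable for large $\tau$. Protection against arbitrary delays thus requires all leaves but one to be undelayed.

The placement also matters.

**Proposition 4.** *Fix $\gamma>\alpha$, $K$, $d$ and any $p<1$. On the periodic lattice, let each node be undelayed independently with probability $p$, and give the others delay $\tau$. With probability tending to one as $\ell\to\infty$, the state is unstable for all sufficiently large $\tau$.*

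*Proof.* Choose $\ell_0$ with $Kd\pi^2/(\ell_0+1)^2<(\gamma-\alpha)^2/4$. With probability tending to one, some cube of side $\ell_0$ contains only delayed nodes. The normalized product of sines on this cube is a vector $\theta$ with $\theta^\top L\theta<(\gamma-\alpha)^2/4$.

For $z=\mathrm i\pi$ and real $s$, the matrix in (8) is real symmetric. Its quadratic form at $\theta$ is negative for $s=(\gamma-\alpha)/2$, and it is positive definite for large $s$. It is therefore singular for some $s>0$, and Lemma 2 applies. ∎

Independent random placement thus fails at every fraction below one. On the same lattices, for weak damping, a chosen placement succeeds with fewer than half of the nodes.

***Conclusion.*** For weak damping and extended modes, a well-placed population of inertial oscillators is stable when its mean damping is positive. On lattices this gives a sharp master stability criterion for non-identical oscillators with multiple and combined delays. For smart grid control it gives the optimal fraction of undelayed nodes and the optimal number of distinct delays.

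The results concern linear stability, lossless coupling and constant processing delays. Transmission delays and the borderline cases of equality are not treated. The placement theorem proves existence, and its constants are too conservative to certify the coupling strengths used in [1]. The optimal thresholds for networks with many localized modes remain open.

---

# SUPPLEMENTAL INFORMATION (SI)

## I. Balancing all frequency windows

**Lemma 1.** *Let $0<\delta\le1$. Let $b_{ij}$, $i\in U$, be finitely many real vectors, whose dimension may depend on the block index $j$, with*

$$
\sum_ib_{ij}b_{ij}^\top\preceq I,\qquad |b_{ij}|^2\le\delta,\qquad \sum_j|b_{ij}|^2\le3 .
$$

*For every $p\in[0,1]$ there is $V\subset U$ such that $\big\|\sum_i(1_V(i)-p)\,b_{ij}b_{ij}^\top\big\|\le7\chi$ for all $j$.*

For one block this is a form of the theorem of [12]. Kathuria [14] gives a bound that grows with the logarithm of the rank, which here is the number of blocks. We need a bound independent of that number. The resolvent barrier with concave reserves used below comes from [13, 14], and its smoothing by a $q$-norm is due to Song and Yue [15].

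*Proof.* Discard the indices $i$ whose vectors all vanish. Duplicate each block and give the copies signs $\varsigma_j=\pm1$. Put

$$
q=\ln(8/\delta)>2,\qquad c=16q,\qquad \psi(x)=c\sqrt{1-x^2}.
$$

Then $(\sum_j|b_{ij}|^{2q})^{1/q}\le\delta(6/\delta)^{1/q}\le e\delta$.

*Step 1: a minimization problem.* For $t\in\mathbb R$, $x\in[-1,1]^U$ and $r\in\mathbb R^U$, define

$$
X_j=\Big(tI-\sum_i\big[\varsigma_j(x_i-x^0)+r_i\big]b_{ij}b_{ij}^\top\Big)^{-1},\qquad x^0=2p-1,
$$

$$
a_{ij}=b_{ij}^\top X_jb_{ij},\qquad F_i=\Big(\sum_ja_{ij}^q\Big)^{1/q}.
$$

Terms with $b_{ij}=0$ are omitted throughout. Call $(t,x,r)$ feasible if all $X_j\succ0$ and $r_i\ge\psi(x_i)F_i$ for all $i$. For a small $\eta>0$, we minimize

$$
\Phi=t+\eta\sum_j\operatorname{Tr}X_j .
$$

The point $x_i=x^0$, $r_i=r_0:=\sqrt{ce\delta}$, $t=2r_0$ is feasible, because there $X_j\preceq I/r_0$. Since $2r_0=8\sqrt e\,\chi<14\chi$, we can fix $\eta$ so that $\Phi<14\chi$ at this point.

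Adding the conditions for the two copies of a block gives $tI\succ\sum_ir_ib_{ij}b_{ij}^\top\succeq0$. Hence $t$, $r$ and the $X_j$ are bounded on each feasible sublevel set, and these sets are compact.

Choose a minimizer for which $A=\{i:|x_i|<1\}$ is smallest. If $A$ is empty, then $\|\sum_i(x_i-x^0)b_{ij}b_{ij}^\top\|<t<14\chi$, and $V=\{i:x_i=1\}$ proves the lemma. Suppose instead that $A$ is nonempty. From now on, sums over $i$ run over $A$ and the other coordinates are held fixed.

*Step 2: the reserves are small.* Suppose $r_i\ge1-|x_i|$ for some $i\in A$. Move $x_i$ to a nearest endpoint and set $r_i=0$. No coefficient $\varsigma_j(x_i-x^0)+r_i$ increases, so no $X_j$ and no $F_k$ increases. This gives a minimizer with smaller $A$, a contradiction. Therefore $r_i<1-|x_i|$ on $A$.

*Step 3: the constraints are active.* Write $\psi_i=\psi(x_i)$ and $\vartheta_{ij}=(a_{ij}/F_i)^{q-1}$. Since $\partial F_i/\partial t<0$, the constraints in the variables $(t,r)$ satisfy the Mangasarian–Fromovitz condition. So there are multipliers $m_i\ge0$ such that

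$$
J=\Phi+\sum_im_i\big(\psi(x_i)F_i-r_i\big)
$$

is stationary in $r$. With $Z_j=\eta I+\sum_im_i\psi_i\vartheta_{ij}b_{ij}b_{ij}^\top$, stationarity reads

$$
m_k=\sum_jb_{kj}^\top X_jZ_jX_jb_{kj}\;>\;\sum_im_iM_{ik},\qquad M_{ik}:=\psi_i\frac{\partial F_i}{\partial r_k}\ge0. \tag{S.1}
$$

Thus every $m_k$ is positive, and $r_i=\psi_iF_i$ on $A$. By (S.1), the nonnegative matrix $M$ has spectral radius below one. The implicit function theorem then gives, at fixed $t$, a smooth local solution $r(x)$ of the equations $r_i=\psi(x_i)F_i$.

Step 2 now yields $cF_i<\sqrt{1-x_i^2}/(1+|x_i|)$. Using $\psi'=-cx(1-x^2)^{-1/2}$ and $\psi''=-c(1-x^2)^{-3/2}$, we obtain

$$
|\psi_i'|F_i\le\tfrac12,\qquad \psi_i|\psi_i''|F_i^2\le1,\qquad \psi_i'^2\le\psi_i|\psi_i''|,\qquad |\psi_i''|\ge c. \tag{S.2}
$$

*Step 4: curvature.* Let dots denote derivatives along a straight line in the variables $(x,r)$ with direction $(u,y)$. Put

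$$
B_j=\sum_i(\varsigma_ju_i+y_i)b_{ij}b_{ij}^\top,\qquad Q(u,y)=\sum_j\operatorname{Tr}(Z_jX_jB_jX_jB_jX_j).
$$

The form $Q$ is positive semidefinite. We have $\dot X_j=X_jB_jX_j$ and $\ddot X_j=2X_jB_jX_jB_jX_j$, so

$$
2Q=\ddot\Phi+\sum_{i,j}m_i\psi_i\vartheta_{ij}\ddot a_{ij},\qquad \ddot\Phi\ge0 .
$$

The Cauchy–Schwarz inequality gives $\dot a_{ij}^2\le a_{ij}\ddot a_{ij}/2$. Differentiating the $q$-norm, and using $\sum_j\vartheta_{ij}a_{ij}=F_i$, gives

$$
\frac{\dot F_i^2}{F_i}\le\sum_j\vartheta_{ij}\frac{\dot a_{ij}^2}{a_{ij}},\qquad
\ddot F_i\le\sum_j\vartheta_{ij}\Big(\ddot a_{ij}+(q-1)\frac{\dot a_{ij}^2}{a_{ij}}\Big).
$$

Consequently

$$
\sum_im_i\psi_i\frac{\dot F_i^2}{F_i}\le Q,\qquad \ddot\Phi+\sum_im_i\psi_i\ddot F_i\le(q+1)Q. \tag{S.3}
$$

*Step 5: a descent direction.* Define $\|u\|_*^2=\sum_im_iF_i|\psi_i''|u_i^2$. On the coordinate vectors $(e_k,0)$ and $(0,e_k)$, the value of $Q$ is

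$$
\sum_ja_{kj}\,b_{kj}^\top X_jZ_jX_jb_{kj}\le F_km_k .
$$

Hence the trace of $Q$ relative to $\|u\|_*^2+\|y\|_*^2$ is at most $2|A|/c$. The tangent space to the graph of $r(x)$ has dimension $|A|$. It therefore contains a vector with $u\ne0$ and

$$
Q\le\frac2c\big(\|u\|_*^2+\|y\|_*^2\big).
$$

On this space $y_i=\psi_i'F_iu_i+\psi_i\dot F_i$. By (S.2) and (S.3), $\|y\|_*\le\frac12\|u\|_*+\sqrt Q$, so $\|y\|_*^2\le\frac12\|u\|_*^2+2Q$. It follows that $Q\le3\|u\|_*^2/(16q-4)$.

Along the feasible curve $\xi\mapsto(x+\xi u,\,r(x+\xi u))$ we have $\Phi=J$. Since $J$ is stationary in $r$, the second derivative along this curve at $\xi=0$ equals $\ddot J$. By (S.2), (S.3) and $q>2$,

$$
\begin{aligned}
\ddot J&=\ddot\Phi+\sum_im_i\big(\psi_i\ddot F_i+2\psi_i'u_i\dot F_i+\psi_i''F_iu_i^2\big)\\
&\le(q+1)Q+2\|u\|_*\sqrt Q-\|u\|_*^2
\le\Big(\tfrac9{28}+2\sqrt{\tfrac3{28}}-1\Big)\|u\|_*^2<0 .
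\end{aligned}
$$

This contradicts minimality. ∎

## II. Placement and stability

We prove Theorem 2.

*The partition.* For integers $j\ge0$, let $\Pi_j$ project onto the modes with frequencies in $I_j=[(j-1)w/2,(j+1)w/2)$. Only finitely many $\Pi_j$ are nonzero, and each frequency lies in two windows.

For $i\in U$ set $b_{ij}=\Pi_je_i$, so that $|b_{ij}|^2=\rho_i(I_j)\le\delta$. Add one scalar block with all entries $N^{-1/2}$. If $U$ is nonempty, then $1/N\le\delta$, because each $\rho_i$ has at most $N$ atoms. Thus Lemma 1 applies to every subset of $U$.

Identify indicator functions with diagonal matrices, and define the seminorm

$$
[B]=\max\Big\{\max_j\|\Pi_jB\Pi_j\|,\ \frac{|\operatorname{Tr}B|}N\Big\}.
$$

Put $U_0=U$ and $\pi_a=p_a/(p_a+\dots+p_n)$. For $a=1,\dots,n-1$, use Lemma 1 to choose $V_a\subset U_{a-1}$ with $[1_{V_a}-\pi_a1_{U_{a-1}}]\le7\chi$, and put $U_a=U_{a-1}\setminus V_a$. Finally let $V_n=U_{n-1}$.

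Given real numbers $r_1,\dots,r_n$, let $\bar r_a=\sum_{b\ge a}p_br_b/\sum_{b\ge a}p_b$. Since $\bar r_a=\pi_ar_a+(1-\pi_a)\bar r_{a+1}$, telescoping gives

$$
B:=\sum_ar_a1_{V_a}-\bar r_11_U=\sum_{a<n}(r_a-\bar r_{a+1})\big(1_{V_a}-\pi_a1_{U_{a-1}}\big).
$$

Therefore

$$
[B]\le7n\chi\,\big(\max_ar_a-\min_ar_a\big). \tag{S.4}
$$

Taking one $r_a$ equal to one and the others zero proves the bound on $|V_a|$.

*Every approximate mode is damped.* We claim that, for $\omega\ge0$ and every unit vector $\theta\in\mathbb C^N$,

$$
|(\sqrt L-\omega)\theta|\le\Gamma\quad\Longrightarrow\quad\theta^*\operatorname{Re}H(\mathrm i\omega)\,\theta>0. \tag{S.5}
$$

The hypothesis places $\omega$ within $\Gamma$ of some $\nu_k$, so (4) applies. With the corresponding $B$ we have $\operatorname{Re}H(\mathrm i\omega)\succeq\kappa+B$ and $\|B\|\le2\Gamma$.

Choose $j$ with $|\omega-jw/2|\le w/4$. Frequencies outside $I_j$ are at distance at least $w/4$ from $\omega$, so $|\theta-\Pi_j\theta|\le4\Gamma/w$. By (S.4) and (5),

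$$
|\theta^*B\theta|\le\|\Pi_jB\Pi_j\|+2\|B\|\,|\theta-\Pi_j\theta|\le14n\chi\Gamma+16\Gamma^2/w<\kappa .
$$

This proves (S.5).

*Counting roots.* For $0\le t\le1$ set $H_t=(1-t)\kappa+tH$ and $\Delta_t=s^2+sH_t+L$. Condition (4) implies $\kappa\le\Gamma$, so $\|H_t\|\le\Gamma$ on $D$. The conclusion of (S.5) also holds for $H_t$. We show that the entire function $f_t(s)=s^{-1}\det\Delta_t(s)$ has no zero on $\partial D$.

- On the circular arc, $|s|^2>\Gamma|s|+\nu_N^2$, so $\Delta_t$ is invertible.
- Suppose $\Delta_t(\mathrm i\omega)\theta=0$ with $\mathrm i\omega\in D$, $\omega>0$ and $|\theta|=1$. Then $|(L-\omega^2)\theta|\le\omega\Gamma$. Since $|\nu^2-\omega^2|\ge\omega|\nu-\omega|$ for $\nu\ge0$, the hypothesis of (S.5) holds. But $0=\operatorname{Im}(\theta^*\Delta_t\theta)=\omega\,\theta^*\operatorname{Re}H_t\,\theta$, a contradiction. Negative $\omega$ follow by conjugation.
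- At the origin, $f_t(0)=\nu_2^2\cdots\nu_N^2\;v_1^\top H_t(0)v_1>0$ by (S.5).

The function $f_0=(s+\kappa)\prod_{k\ge2}(s^2+\kappa s+\nu_k^2)$ has no zero in $D$. By the argument principle, neither has $f_1$.

Finally, a characteristic root with $\operatorname{Re}s\ge0$ has a null vector satisfying

$$
s^2\theta=-s\operatorname{diag}(\hat\mu_i)\theta-\operatorname{diag}(e^{-sT_i})L\theta .
$$

Hence $|s|^2\le\Gamma|s|+\nu_N^2$, which puts $s$ in $D$. The only such root is therefore the simple root at zero. ∎

## III. The weak damping limit

We prove Theorem 3. Let $\Omega$ bound the frequencies of all networks in the sequence. Uniformly on the disc $|s|\le\Omega+1$,

$$
h_a(s)=\varepsilon h_a^0(s)+O(\varepsilon^2),\qquad h_a^0(s)=\hat\mu_a(s)+T_as^2 .
$$

Moreover, $\sum_ap_a\operatorname{Re}h_a^0(\mathrm i\omega)=-\sigma(\omega)$. For some constant $\Gamma_0$ and all small $\varepsilon$, the devices have size at most $\Gamma=\varepsilon\Gamma_0$, and $|h_a|\le\Gamma$ on the whole disc. All constants in this section are independent of $N$ and of the placement.

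*Proof of (a).* Choose $\kappa_0>0$ with $\sigma\le-2\kappa_0$ on a neighborhood of $\operatorname{supp}\rho\cup\{0\}$. Choose $\delta$ with $14n\chi<\kappa_0/2\Gamma_0$ and $7n\chi\le\zeta$. Since $\rho$ has no atoms, there is $w>0$ such that all nodes are $(\delta,w)$-extended for large $N$. Take the partition of Theorem 2 and put type $a$ on $V_a$.

For large $N$ and small $\varepsilon$, every $\omega$ within $\Gamma$ of the spectrum lies in the chosen neighborhood. Thus (4) holds with $r_a=\operatorname{Re}h_a(\mathrm i\omega)$ and $\kappa=\varepsilon\kappa_0$. Condition (5) holds once $16\varepsilon\Gamma_0/w<\kappa_0/2\Gamma_0$. ∎

*Proof of (b).* By the Weierstrass approximation theorem, there is a real even polynomial $W$, positive on $[-\Omega-1,\Omega+1]$, with $\int W\sigma\,d\rho>0$. Let $G$ be the real odd polynomial with $G'(\mathrm i\omega)=W(\omega)$.

Let $z\ne0$ be a characteristic root in the disc. Then $|z-\mathrm i\nu_k|\,|z+\mathrm i\nu_k|\le\Gamma|z|$ for some $k$. One of the two factors is at least $|z|$, so $|\operatorname{Re}z|\le\Gamma$. On the imaginary axis within the disc, $G$ is purely imaginary and $G'$ is positive. Hence, for small $\varepsilon$, $\operatorname{Re}G(z)$ has the same sign as $\operatorname{Re}z$.

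On the circle $|s|=\Omega+1$, the matrix $R(s)=sH(s)(s^2+L)^{-1}$ has norm $O(\varepsilon)$. The values of $G$ at the zeros $\pm\mathrm i\nu_k$ of $\det(s^2+L)$ sum to zero. Summing over the characteristic roots in the disc, the argument principle and an integration by parts give

$$
\sum_zG(z)=-\frac1{2\pi\mathrm i}\oint G'(s)\operatorname{Tr}\log\big(I+R(s)\big)\,ds .
$$

If $a(i)$ denotes the type of node $i$, then

$$
\operatorname{Tr}\log(I+R)=\varepsilon\sum_ih^0_{a(i)}(s)\int\frac{s}{s^2+\nu^2}\,d\rho_i(\nu)+O(N\varepsilon^2).
$$

Taking residues at $s=\pm\mathrm i\nu$ yields

$$
\frac1N\sum_zG(z)=-\frac\varepsilon N\sum_i\int W(\nu)\operatorname{Re}h^0_{a(i)}(\mathrm i\nu)\,d\rho_i(\nu)+O(\varepsilon^2).
$$

As $N\to\infty$ and $\zeta\to0$, the coefficient of $\varepsilon$ tends to $\int W\sigma\,d\rho>0$, uniformly over placements. For small $\varepsilon$ the sum therefore has positive real part, and so some root has positive real part. ∎

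## IV. Long delays

The first lemma is an instance of the large delay analysis of [18]. We give a proof that allows incommensurate delays.

**Lemma 2.** *Let $\Psi$ be given by (8). If $\Psi(\cdot,\mathrm ix)$ has a root with positive real part for some real $x$, then Eq. (1) with $\tau_i=k_i\tau$ is unstable for all sufficiently large $\tau$.*

*Proof.* As $\operatorname{Re}z\to\infty$, $\Psi(\cdot,z)$ tends to the polynomial $\Psi_\infty$ of an undelayed network with positive damping at each node. A nonzero root of $\Psi_\infty$ satisfies $s^2+as+b=0$ with $a>0$ and $b\ge0$, as one sees by testing with a null vector. Also $\Psi_\infty(0)>0$, by the formula for $f_t(0)$ in Sec. II. So all roots of $\Psi_\infty$ have negative real part.

By continuity of the roots, there are $z_0$ with $\operatorname{Re}z_0>0$ and a real $\omega$ such that $\Psi(\mathrm i\omega,z_0)=0$. The function $f(z)=\Psi(\mathrm i\omega,z)$ is a finite linear combination of exponentials $e^{-kz}$ with $k\ge0$. It is not identically zero, because $\Psi_\infty(\mathrm i\omega)\ne0$. Choose a closed disc around $z_0$, contained in $\operatorname{Re}z>0$, with $|f|\ge m>0$ on its boundary.

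By Bohr's theorem, the real $y$ for which finitely many given factors $e^{-\mathrm iky}$ are all within a prescribed distance of $1$ form a set with bounded gaps. We can therefore choose $y_\tau=\omega\tau+O(1)$ with $|f(z+\mathrm iy_\tau)-f(z)|<m/2$ on the disc.

Put $s=(z+\mathrm iy_\tau)/\tau$. As $\tau\to\infty$, $s\to\mathrm i\omega$ uniformly on the disc. The coefficients of $\Psi$ are bounded for $\operatorname{Re}z\ge0$, so $|\Psi(s,s\tau)-f(z)|<m$ on the disc for all large $\tau$. Rouché's theorem gives a zero of $\Psi(s,s\tau)$ with $\operatorname{Re}s=\operatorname{Re}z/\tau>0$. This zero is a characteristic root. ∎

The second lemma shows that the Fejér weights are optimal among all choices of $n$ delays. Its proof is Hoffman's coloring bound [19], applied to a distance graph on the real line.

**Lemma 3.** *Let $k_1,\dots,k_n>0$, and let $p_a\ge0$ have sum one. Then $f(x)=\sum_ap_a\cos k_ax$ satisfies $\inf_xf(x)\le-1/n$.*

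*Proof.* The subgroup of $\mathbb R$ generated by the $k_a$ has a finite $\mathbb Z$-basis. Let $F$ be a large box in this basis, and let $F_a=\{t\in F:t+k_a\in F\}$. Then $|F_a|/|F|\to1$ as the box grows.

Color the points of $F$ in increasing order with colors $c(t)\in\{0,\dots,n\}$, giving $t$ a color different from those of $t-k_1,\dots,t-k_n$. For $l=1,\dots,n$ put

$$
G_l(x)=\sum_{t\in F}\xi^{\,lc(t)}e^{\mathrm itx},\qquad \xi=e^{2\pi\mathrm i/(n+1)} .
$$

Let $\langle\cdot\rangle$ denote the mean over $x\in\mathbb R$. Then $\langle|G_l|^2\rangle=|F|$, and

$$
\sum_{l=1}^n\big\langle|G_l|^2\cos k_ax\big\rangle=\operatorname{Re}\sum_{t\in F_a}\sum_{l=1}^n\xi^{\,l(c(t+k_a)-c(t))}=-|F_a| .
$$

Hence

$$
n|F|\inf f\le\sum_l\langle|G_l|^2f\rangle=-\sum_ap_a|F_a| .
$$

Dividing by $n|F|$ and letting the box grow completes the proof. ∎
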